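# A counterexample and a corrected limit theorem for iterative divide-and-conquer estimation in single-index models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Jiang and Peng (2023) state that their iterative divide-and-conquer estimator of the index coefficient is asymptotically normal after a bounded number of rounds. Their theorem is false as stated: in a model satisfying all its conditions, no estimator has the stated limit at every parameter value. We give a short, self-contained proof of a corrected theorem. It uses the published conditions with uniform constants, together with the lower bound on the bandwidths used in the published proof. It also assumes a Lipschitz kernel, Lipschitz conditions on regressions along nearby indices, and a nonsingular centred information matrix. Under these assumptions we determine exactly when the published conclusion holds for a fixed number of rounds. We also show that the iteration reaches the classical semiparametric least squares limit in $O(\log n)$ rounds. If the covariates are centred in one matrix of the algorithm, the published number of rounds suffices.

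**KEYWORDS** Single-index model; divide-and-conquer method; local linear smoothing; counterexample

## 1. Introduction

In a single-index model, the mean response depends on the covariates through one linear combination:

$$Y=g_0(X^\top\gamma_{01})+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad \gamma_{01}=(1,\gamma_0^\top)^\top. \tag{1}$$

The link $g_0$ is unknown, and $\gamma_0\in\mathbb R^{p-1}$ is to be estimated from $n$ independent copies of $(X,Y)$. Write $X=(X_1,Z^\top)^\top$ and $U=X^\top\gamma_{01}$, and put $\psi=g_0'(U)\{Z-E(Z\mid U)\}$. Define

$$\Sigma=E\{g_0'(U)^2ZZ^\top\},\qquad \Omega=E(\psi\psi^\top),\qquad S=E(\psi\psi^\top\varepsilon^2).$$

Semiparametric least squares has limiting covariance $\Omega^{-1}S\Omega^{-1}$; see Ichimura (1993) and Härdle et al. (1993).

When the data are stored in $M$ blocks of size $\tilde n=n/M$, one can compute an estimator on one block and refine it over several rounds; see Jordan et al. (2019) and Chen et al. (2019, 2022). Jiang and Peng (2023) proposed such an iterative divide-and-conquer (IDC) method for model (1). Let $\tilde n=n^c$ with $0<c\le1$. Their Theorem 2.1 says that, from any initial estimator with error $O_p(\tilde n^{-1/2})$, the $Q$-th iterate satisfies

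$$\sqrt n(\hat\gamma^Q-\gamma_0)\xrightarrow{L}N(0,\Sigma^{-1}S\Sigma^{-1})\qquad\text{whenever }Q\ge1+\log_2(1/c). \tag{2}$$

(Their statement omits the square in $\Sigma$, but their proof includes it. Our counterexample refutes both versions.)

**Statement (2) is false, so no proof of it at full strength exists.** This note gives a counterexample and then proves a corrected theorem, under the conditions of Section 2.2. One of these conditions, (C5), is not in the original paper. Under them, for fixed $Q$, statement (2) holds for all admissible initial estimators exactly when $\Omega=\Sigma$. Otherwise both the covariance and the number of rounds are wrong, and a small change to the algorithm restores the number of rounds.

The proof of the corrected theorem rests on one expansion of a single round. Its only probabilistic tools are one exponential inequality and the central limit theorem. It does not need the kernel moment lemmas of Zhu and Xue (2006), on which the published argument relies.

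The closest earlier work is Li et al. (2011). Jiang and Peng match their covariance to Theorem 2 of Wang et al. (2010), and Li et al. corrected that paper and withdrew its claim of higher efficiency. Several ideas used here are also known:

- Centring covariates at their conditional mean is classical; see Speckman (1988) and, for model (1), Cui et al. (2011).
- Xia (2006) analyses other iterative index estimators through a one-step recursion.
- Conditioning on the indices and separating the diagonal of a quadratic form are standard; see Xu et al. (2026) for a recent use.
- Our counterexample is an elementary case of the theorem of Le Cam (1953) and Bahadur (1964) that superefficiency is confined to null sets.

Section 2 describes the method and states the corrected theorem. Section 3 gives the counterexample, and Section 4 lists the limitations. The proofs are in the Appendix.

## 2. Methodology and main results

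### 2.1. The iteration and a centred version

For a trial value $\gamma$, let $U^\gamma=X_1+Z^\top\gamma$. Given a kernel $K$ and a bandwidth $h$, put

$$t_{ij}=\frac{U_j^\gamma-U_i^\gamma}{h},\qquad s_{li}=\frac1{nh}\sum_{j=1}^nt_{ij}^lK(t_{ij}),\qquad \Delta_i=s_{0i}s_{2i}-s_{1i}^2 .$$

The local linear weights for the link and its derivative are

$$W_{ij}=\frac{(s_{2i}-s_{1i}t_{ij})K(t_{ij})}{nh\Delta_i}\bigg|_{h=h_1},\qquad D_{ij}=\frac{(s_{0i}t_{ij}-s_{1i})K(t_{ij})}{nh^2\Delta_i}\bigg|_{h=h_2}. \tag{3}$$

For scalars or vectors $y_1,\dots,y_n$, write $(Wy)_i=\sum_jW_{ij}y_j$, and similarly for $D$. Let $\hat g_i=(WY)_i$, $\hat g_i'=(DY)_i$ and $\hat m_i=(WZ)_i$. Define

$$V(\gamma)=\frac1n\sum_i\hat g_i'Z_i(Y_i-\hat g_i),\qquad \hat\Sigma(\gamma)=\frac1n\sum_i\hat g_i'^2Z_iZ_i^\top,$$

$$\hat\Omega(\gamma)=\frac1n\sum_i\hat g_i'^2(Z_i-\hat m_i)(Z_i-\hat m_i)^\top .$$

Equation (6) of Jiang and Peng (2023), rearranged, is the iteration

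$$\hat\gamma^{q+1}=\hat\gamma^q+\hat\Sigma(\hat\gamma^q)^{-1}V(\hat\gamma^q). \tag{4}$$

The centred version changes only the matrix:

$$\hat\gamma^{q+1}=\hat\gamma^q+\hat\Omega(\hat\gamma^q)^{-1}V(\hat\gamma^q). \tag{5}$$

All the sums above can be accumulated block by block. The partition therefore affects the result only through $\hat\gamma^0$.

### 2.2. Asymptotic normality

Let $\mathcal N$ be a fixed open ball around $\gamma_0$. The constants in the following conditions do not depend on $\gamma\in\mathcal N$.

**(C1)** $X$ is bounded. The support of $U^\gamma$ is an interval $I_\gamma$, on which its density $f_\gamma$ is Lipschitz and lies between two positive constants.

**(C2)** $g_0$ has two bounded continuous derivatives on $\mathbb R$.

**(C3)** $E(\varepsilon\mid X)=0$, and $E(\varepsilon^4\mid X)$ is bounded.

**(C4)** $K$ is a bounded, continuous, symmetric density with finite fourth moment, and $\Sigma$ is positive definite.

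**(C5)** $K$ is Lipschitz and $\Omega$ is positive definite. On $I_\gamma$, the function $m_\gamma(u)=E(Z\mid U^\gamma=u)$ is Lipschitz, and $R_\gamma(u)=E(Y\mid U^\gamma=u)-g_0(u)$ is Lipschitz with constant $C|\gamma-\gamma_0|$.

The bandwidths satisfy

$$h_1=O(n^{-1/4}/\log n),\qquad h_2=O(n^{-1/4}\log^2n),\qquad nh_1h_2^3/\log^2n\to\infty. \tag{6}$$

**Remark 2.1.** Conditions (C1)–(C4) are those of Jiang and Peng, read with interval supports and uniform bounds. The lower bound on the density is stated in their Remark 2.1. We do not need their assumption that $m_{\gamma_0}$ has two derivatives. The first two requirements in (6) appear in their theorem, and the third appears in their proof.

**Remark 2.2.** Condition (C5) is additional. The Epanechnikov and Gaussian kernels are both Lipschitz. The requirement on $R_\gamma$ holds if $E(Y\mid U^\gamma=u)$ extends to a function on $\mathbb R\times\mathcal N$ that equals $g_0$ at $\gamma_0$ and whose $u$-derivative is Lipschitz in $\gamma$. This requirement can be dropped when $c\ge1/2$; see Remark A.1.

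Let $\xi_n=n^{-1}\sum_i\psi_i\varepsilon_i$ and $A=I-\Sigma^{-1}\Omega$. Since

$$\Sigma-\Omega=E\{g_0'(U)^2E(Z\mid U)E(Z\mid U)^\top\},$$

the eigenvalues of $A$ lie in $[0,1)$. Let $\lambda$ be the largest. We have $A=0$ exactly when $g_0'(U)E(Z\mid U)=0$ almost surely.

**Theorem 2.1.** *Assume (C1)–(C5) and (6). Let $\hat\gamma^0$ be any initial estimator, possibly depending on all the data, with $\hat\gamma^0-\gamma_0=O_p(\tilde n^{-1/2})$, where $\tilde n=n^c$ and $0<c\le1$. Then*

$$\hat\gamma^Q-\gamma_0=\Omega^{-1}\xi_n+o_p(n^{-1/2}),\qquad \sqrt n(\hat\gamma^Q-\gamma_0)\xrightarrow{L}N(0,\Omega^{-1}S\Omega^{-1}) \tag{7}$$

*in each of the following cases, where $Q$ may depend on $n$:*

*(a) iteration (4) is used, $\Omega=\Sigma$, and $Q\ge1+\log_2(1/c)$;*

*(b) iteration (5) is used, and $Q\ge1+\log_2(1/c)$;*

*(c) iteration (4) is used, and $M\theta^{2Q}\to0$ for some $\theta\in(\lambda,1)$, where $M=n/\tilde n$.*

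*Moreover, for every fixed $Q$, iteration (4) satisfies*

$$\hat\gamma^Q-\gamma_0=A^Q(\hat\gamma^0-\gamma_0)+(I-A^Q)\Omega^{-1}\xi_n+o_p(\tilde n^{-1/2}). \tag{8}$$

*Consequently, for fixed $Q\ge1+\log_2(1/c)$, the limit in (2) holds for all such initial estimators if and only if $\Omega=\Sigma$.*

Part (a) is the published conclusion in the case where it is correct. Part (b) achieves the aim of the original paper: a bounded number of rounds gives the full-sample limit, for every $c>0$. Part (c) shows that the original algorithm reaches the same limit in $O(\log n)$ rounds.

By (8), a fixed number of rounds of (4) does not in general improve the rate of the initial estimator. Suppose that $\Omega\ne\Sigma$, that $c<1$, and that $\tilde n^{1/2}(\hat\gamma^0-\gamma_0)$ has a nonsingular normal limit. Then $\sqrt n|\hat\gamma^Q-\gamma_0|\to\infty$ in probability.

The published proof fails at the term denoted there by $V_{n513}$. It assigns a bias of order $h_1^2$ to the link estimate at a perturbed index. However, smoothing along $U^\gamma$ estimates

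$$E(Y\mid U^\gamma=u)=g_0(u)-g_0'(u)m_\gamma(u)^\top(\gamma-\gamma_0)+O(|\gamma-\gamma_0|^2).$$

The middle term is of first order, and it produces the matrix $A$.

### 2.3. Algorithm

The centred method runs as follows.

**Step 1:** Compute $\hat\gamma^0$ from one block.

**Step 2:** At the current value of $\gamma$, add the kernel sums over the blocks to obtain $\hat g_i$, $\hat g_i'$ and $\hat m_i$. The sums for $\hat m_i$ are those for $\hat g_i$ with $Z_j$ in place of $Y_j$.

**Step 3:** Add the contributions of the blocks to $V$ and $\hat\Omega$, and apply (5).

**Step 4:** Perform Steps 2 and 3 a total of $\lceil1+\log_2(1/c)\rceil$ times.

## 3. A counterexample

Let $(X_1,Z)$ be the first two coordinates of a uniform point on the unit sphere in $\mathbb R^3$, and let

$$Y=X_1+\gamma_0Z+\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }X. \tag{9}$$

By Archimedes' theorem, $U^\gamma$ is uniform on $[-\sqrt{1+\gamma^2},\sqrt{1+\gamma^2}]$. Reflection in the line spanned by $(1,\gamma)$ gives

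$$m_\gamma(u)=\frac{\gamma u}{1+\gamma^2},\qquad R_\gamma(u)=-(\gamma-\gamma_0)m_\gamma(u).$$

Since $g_0'=1$, it does not matter whether $g_0'$ is squared in $\Sigma$. We obtain

$$\Sigma=\frac13,\qquad \Omega=S=\frac1{3(1+\gamma_0^2)},\qquad A=\frac{\gamma_0^2}{1+\gamma_0^2}.$$

With the Epanechnikov kernel, all the conditions of Jiang and Peng hold, and so do (C1)–(C5). Least squares on one block is an admissible initial estimator. Statement (2) therefore asserts a limiting variance of $3/(1+\gamma_0^2)$. For $\gamma_0\neq0$ this is below the information bound $3$ that applies even when the link is known.

**Theorem 3.1.** *In model (9), no sequence of estimators $\tilde\gamma_n$ satisfies*

$$\sqrt n(\tilde\gamma_n-\gamma_0)\xrightarrow{L}N\{0,3/(1+\gamma_0^2)\}\qquad\text{for every }\gamma_0\in[1,2].$$

*Hence Theorem 2.1 of Jiang and Peng (2023) is false, whatever bandwidths and number of rounds are used.*

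The proof is independent of our Theorem 2.1. By that theorem, the limiting variance in (7) for this model is $3(1+\gamma_0^2)$. When $\gamma_0=1$, each round of (4) only halves the leading term of the initial error. When $\gamma_0=0$, part (a) applies, so that case is not empty.

## 4. Final remarks

The disproof needs no added assumptions, but the corrected theorem does. We do not know whether the requirement on $R_\gamma$ can be dropped for $c<1/2$, or whether the one on $m_\gamma$ can be dropped. The lower bound on the density in (C1) is inherited from the original paper and is restrictive. Our results are asymptotic with $p$ and $c$ fixed, and we report no simulations.

## Appendix

Write $g=g_0$, $\delta=\gamma-\gamma_0$, $T=U^\gamma$ and $T_i=U_i^\gamma$. Put

$$\sigma=\Big(\frac{\log n}{nh_1}\Big)^{1/2},\qquad \rho=\Big(\frac{\log n}{nh_2^3}\Big)^{1/2},\qquad \omega=(n\log n)^{-1/2}+\sigma\rho .$$

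By (6), $n^{-1/4}\log^{-4}n=O(h_1)$ and $n^{-1/4}\log n=O(h_2)$. Up to powers of $\log n$, both bandwidths are therefore of order $n^{-1/4}$, while $\sigma$ is of order $n^{-3/8}$ and $\rho$ is of order $n^{-1/8}$. Where the logarithms matter, we use

$$h_1=O(h_2),\qquad\rho=O(n^{-1/8}),\qquad h_1^2+(nh_2^2)^{-1}+\rho n^{-3/8}=O(\omega),\qquad \omega=o(n^{-1/2}). \tag{A1}$$

A bound holds *with high probability* (whp) if, for each $k$, it holds outside an event of probability $O(n^{-k})$. Its constant may depend on $k$, but not on $n$, $\gamma$ or the indices $i,j$. Polynomially many such bounds hold simultaneously whp.

We use the following form of Bernstein's inequality, due to Freedman (1975). Suppose the martingale differences $\eta_j$ satisfy $|\eta_j|\le b$ and their conditional variances sum to at most $\nu$. Then $P(|\sum\eta_j|\ge x)\le2\exp\{-x^2/(2\nu+2bx)\}$. Hence

$$\textstyle\sum_j\eta_j=O(\sqrt{\nu\log n}+b\log n)\quad\text{whp}. \tag{A2}$$

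We apply (A2) coordinatewise. When we condition on the design or on the indices, we work on the event that the bounds already proved for them hold.

**Lemma A.1.** *Let $k_{ij}(h)=(1+|t_{ij}|)K(t_{ij})/(nh)$, which is symmetric in $i$ and $j$. For each $\gamma\in\mathcal N$ and $h\in\{h_1,h_2\}$, whp $\Delta_i\ge1/C$ and*

$$k_{ij}\le\frac C{nh},\qquad\sum_j(1+t_{ij}^2)k_{ij}\le C,\qquad |W_{ij}|\le Ck_{ij}(h_1),\qquad |D_{ij}|\le \frac{Ck_{ij}(h_2)}{h_2}, \tag{A3}$$

$$\frac1n\sum_{i,j}|W_{ij}-W_{ji}|\le C\sqrt{h_1}. \tag{A4}$$

**Proof.** Let $L$ be the Lipschitz constant of $K$. Then $K\ge K(t)/2$ on an interval of length $K(t)/(2L)$ that starts at $t$ and leads away from the origin. So $t^4K(t)^2\le4L\int u^4K(u)\,du$, and $(1+t^2)K(t)$ is bounded. This proves the first bound in (A3).

Let $\varphi(t)$ be $(1+|t|)^3K(t)$, or $t^lK(t)$ with $l\le2$. Note that $|t_{ij}|\le C/h$. Given $T_i$, the terms $\varphi(t_{ij})/(nh)$ with $j\neq i$ are independent and $O\{1/(nh^2)\}$, and their absolute means sum to $O(1)$. By (A2),

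$$\frac1{nh}\sum_j\varphi(t_{ij})=\int\varphi(t)f_\gamma(T_i+ht)\,dt+O(\sqrt h). \tag{A5}$$

This gives the second bound in (A3), and also $s_{li}=O(1)$.

Fix $t_0$ with $\int_0^{t_0}K>0$. The length of $I_\gamma$ is bounded below, so for large $n$, $f_\gamma(T_i+ht)$ is bounded below on $[0,t_0]$ or on $[-t_0,0]$. Hence the matrix $\int(1,t)^\top(1,t)K(t)f_\gamma(T_i+ht)\,dt$ is uniformly positive definite. By (A5), $\Delta_i\ge1/C$, and the rest of (A3) follows from (3).

For (A4), take $h=h_1$. Call $i$ *interior* if $T_i$ is at least $\sqrt h$ from both ends of $I_\gamma$. For such $i$ we have $|f_\gamma(T_i+ht)-f_\gamma(T_i)|\le C\sqrt h\,|t|$ for all real $t$. So (A5) gives $s_{li}=f_\gamma(T_i)\int t^lK+O(\sqrt h)$. Since $\int tK=0$,

$$W_{ij}=\frac{K(t_{ij})}{nhf_\gamma(T_i)}+O(\sqrt h\,k_{ij}).$$

As $1/f_\gamma$ is Lipschitz on $I_\gamma$, we get $|W_{ij}-W_{ji}|\le C\sqrt h\,k_{ij}$ when $i$ and $j$ are both interior. By (A2), only $O(n\sqrt h)$ indices are not interior. By (A3), each of them has absolute row and column sums $O(1)$. ∎

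The lemma has three consequences, each valid whp. First, by (3), $W$ reproduces linear functions of the index and $D$ returns their slope. Taylor's formula and (A3) therefore give

$$(Wg(T))_i=g(T_i)+O(h_1^2),\qquad (Dg(T))_i=g'(T_i)+O(h_2). \tag{A6}$$

Second, suppose that, given all the $T_j$ or all the $X_j$, the variables $\zeta_j$ are independent, centred and $O(n^{1/4})$, with bounded variances. By (A3), $\sum_jW_{ij}^2\le C/(nh_1)$ and $\sum_j(D_{ij}^2+D_{ji}^2)\le C/(nh_2^3)$. So (A2) gives

$$(W\zeta)_i=O(\sigma),\qquad (D\zeta)_i=O(\rho). \tag{A7}$$

Third, let $y_j=y(X_j)$, where $|y|\le L$ and $\bar y(u)=E\{y(X)\mid T=u\}$ is $L$-Lipschitz. Then

$$(Wy)_i=\bar y(T_i)+O(Lh_1),\qquad (Dy)_i=O(L). \tag{A8}$$

To see this, apply (A3) to $\bar y(T_j)-\bar y(T_i)$ and apply (A7) to $\{y_j-\bar y(T_j)\}/L$.

**Lemma A.2.** *With probability tending to one, uniformly over $|\delta|\le\log^{-2}n$,*

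$$\hat\Sigma(\gamma)=\Sigma+O(|\delta|+\rho),\qquad \hat\Omega(\gamma)=\Omega+O(|\delta|+\rho),$$

$$V(\gamma)=\xi_n-\Omega\delta+O(|\delta|^2+\rho|\delta|+\omega).$$

**Proof.** Write $\varepsilon_i1\{|\varepsilon_i|\le n^{1/4}\}=\tau_i+e_i$, where $\tau_i$ is the conditional mean given $X_i$. By (C3), $\tau_i=O(n^{-3/4})$. The $e_i$ are conditionally centred and $O(n^{1/4})$, with bounded conditional fourth moments. Since $nP(\varepsilon^4>n)\to0$, we may replace every $\varepsilon_i$ by $\tau_i+e_i$. In Steps 1–3, $\gamma$ is fixed and all bounds hold whp.

*Step 1: the fitted values.* Put $v_j=g'(T_j)Z_j$ and $r_j=g(U_j)-g(T_j)$. Then

$$Y_j=g(T_j)+r_j+\tau_j+e_j,\qquad r_j=-v_j^\top\delta+O(|\delta|^2).$$

The regressions of $r$ and $v$ on $T$ are $R_\gamma$ and $\bar v_\gamma=g'm_\gamma$. So (A8) applies to $r$ with $L=C|\delta|$, and to $v$ and $Z$ with $L=C$. Let $\psi_i^\gamma=v_i-\bar v_\gamma(T_i)$. From (A3), (A6) and (A8),

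$$\hat g_i'=g'(T_i)+a_i+(De)_i,\qquad a_i=O(|\delta|+h_2), \tag{A9}$$

$$Y_i-\hat g_i=e_i-(We)_i-\delta^\top\psi_i^\gamma+O(|\delta|^2+h_1^2). \tag{A10}$$

Here $a_i$ depends only on the design, and we used $h_1|\delta|\le h_1^2+|\delta|^2$. By (A7) and (A8), it also follows that

$$\hat g_i'Z_i=v_i+O(|\delta|+\rho),\qquad \hat g_i'(Z_i-\hat m_i)=\psi_i^\gamma+O(|\delta|+\rho). \tag{A11}$$

*Step 2: the matrices.* Extend $\bar v_\gamma$ continuously by constants outside $I_\gamma$, and let $\chi=\bar v_\gamma-\bar v_{\gamma_0}$. Since these functions and $g'$ are Lipschitz,

$$\psi-\psi^\gamma=\chi(U)+O(|\delta|)=\chi(T)+O(|\delta|).$$

Now $E(\psi\mid U)=0$ and $E(\psi^\gamma\mid T)=0$. So $E\{\psi(\psi-\psi^\gamma)^\top\}$ and $E\{\psi^\gamma(\psi-\psi^\gamma)^\top\}$ are both $O(|\delta|)$. Hence

$$E(v\psi^{\gamma\top})=E(\psi^\gamma\psi^{\gamma\top})=\Omega+O(|\delta|),\qquad E|\psi-\psi^\gamma|^2=O(|\delta|). \tag{A12}$$

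Also $E(vv^\top)=\Sigma+O(|\delta|)$. By (A2), each of these expectations is within $O(h_2)$ of the corresponding sample mean. With (A11), this proves the claims for $\hat\Sigma$ and $\hat\Omega$.

*Step 3: the score.* Let $b_i=v_i+a_iZ_i$ and $w_j=b_j-(W^\top b)_j-\psi_j$. By (A9)–(A12),

$$\begin{aligned}V(\gamma)={}&\xi_n-\Omega\delta+O(|\delta|^2+\rho|\delta|+h_1^2)\\&+\frac1n\sum_jw_je_j+\frac1n\sum_iZ_i(De)_ie_i-\frac1n\sum_iZ_i(De)_i(We)_i .\end{aligned}$$

We show that each of the three averages is $O(\omega)$. The last is $O(\sigma\rho)$ by (A7).

In the first, the $w_j$ are bounded functions of the design. By (A3) and (A8),

$$w_j=(\psi_j^\gamma-\psi_j)+((W-W^\top)v)_j+O(|\delta|+h_2).$$

Thus (A4) and Step 2 give $n^{-1}\sum|w_j|^2=O(|\delta|+\sqrt{h_1})=O(\log^{-2}n)$. By (A2), the first average is $O\{(n\log n)^{-1/2}\}$.

The second average equals

$$\frac1n\sum_iZ_iD_{ii}e_i^2+\frac1n\sum_i\beta_ie_i,\qquad \beta_i=\sum_{j<i}(Z_iD_{ij}+Z_jD_{ji})e_j .$$

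By (A2), $\sum e_i^2=O(n)$, so the diagonal part is $O\{(nh_2^2)^{-1}\}=O(\omega)$. As in (A7), $|\beta_i|\le C\rho$ for all $i$. Given the design, the variables $\beta_i1\{|\beta_i|\le C\rho\}e_i$ are martingale differences. So (A2) bounds the remaining part by $O(\rho\sqrt{\log n/n})=O(\omega)$.

*Step 4: uniformity.* Take a net of the ball $|\delta|\le\log^{-2}n$ with mesh $n^{-B}$ and polynomially many points. Whp, the conclusions above and the bound $\Delta_i\ge1/C$ hold at all points of the net.

The kernel is Lipschitz, $|t_{ij}|\le C/h$ and $|Y_j|\le Cn^{1/4}$. Hence the kernel sums defining $\hat g_i$, $\hat g_i'$, $\hat m_i$ and $\Delta_i$, and their Lipschitz constants in $\gamma$, are bounded by a fixed power of $n$. Choose the constant $B$ large enough. Then $\Delta_i\ge1/(2C)$ throughout the ball, and $V$, $\hat\Sigma$ and $\hat\Omega$ differ by at most $1/n$ from their values at the nearest point of the net. ∎

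**Proof of Theorem 2.1.** Let $J=\Sigma$ for iteration (4) and $J=\Omega$ for iteration (5). Put

$$A_J=I-J^{-1}\Omega,\qquad d_q=\hat\gamma^q-\gamma_0-\Omega^{-1}\xi_n .$$

By the central limit theorem, $\sqrt n\,\xi_n\xrightarrow{L}N(0,S)$. So $d_0=O_p(\tilde n^{-1/2})$, and (7) follows once $d_Q=o_p(n^{-1/2})$.

With probability tending to one, Lemma A.2 holds and $|\xi_n|\le n^{-1/2}\log n$. On this event, whenever $\hat\gamma^q$ lies in the ball of the lemma,

$$d_{q+1}=A_Jd_q+O(|d_q|^2+\rho|d_q|+\omega). \tag{A13}$$

The matrix $A_J$ is self-adjoint for the norm $|x|_J=(x^\top Jx)^{1/2}$, and its eigenvalues lie in $[0,\lambda]$. For any $\theta\in(\lambda,1)$ and large $n$, (A13) thus gives $|d_{q+1}|_J\le\theta|d_q|_J+C\omega$. By induction, with probability tending to one, all the iterates stay in the ball and

$$|d_Q|_J\le\theta^{Q-q}|d_q|_J+\frac{C\omega}{1-\theta}\qquad\text{for all }Q\ge q\ge0. \tag{A14}$$

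Taking $q=0$ proves (c).

In cases (a) and (b), $A_J=0$. Let $q_0=\lceil1+\log_2(1/c)\rceil$, so that $d_0=O_p(n^{-x})$ with $x=2^{-q_0}$. By (A1) and (A13), each round doubles the exponent $x$ as long as $x\le1/8$. If $q_0\ge2$, we therefore have $d_{q_0-2}=O_p(n^{-1/4})$, and then $d_{q_0-1}=O_p(n^{-3/8})$. The latter bound is immediate if $q_0=1$. One more round gives

$$d_{q_0}=O_p(n^{-3/4}+\rho n^{-3/8}+\omega)=O_p(\omega).$$

Now (A14) with $q=q_0$ proves (a) and (b).

For iteration (4) and fixed $Q$, applying (A13) $Q$ times gives $d_Q=A^Qd_0+o_p(\tilde n^{-1/2})$. This is (8).

If $\Omega=\Sigma$, then (2) is part (a). Otherwise $\lambda>0$, and we can choose $z\ne0$ with $Az=\lambda z$. The initial estimators $\hat\gamma^0$ and $\hat\gamma^0+\tilde n^{-1/2}z$ are both admissible. By (8), their $Q$-th iterates differ by $\tilde n^{-1/2}\{\lambda^Qz+o_p(1)\}$. They cannot both satisfy (2). ∎

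**Remark A.1.** The assumption on $R_\gamma$ was used only to show that $(Dr)_i=O(|\delta|)$. When $|\delta|\le h_2$, this also follows from $r_j=-v_j^\top\delta+O(|\delta|^2)$, from (A8) applied to $v$, and from $\sum_j|D_{ij}|\le C/h_2$. If $c\ge1/2$, then $d_0=o_p(h_2)$. The whole proof then runs in the ball of radius $h_2$, without that assumption.

**Proof of Theorem 3.1.** Let $P_\gamma$ be the law of the sample in (9) with parameter $\gamma$, and let $\Phi$ be the standard normal distribution function. Put

$$\alpha_n(\gamma)=P_\gamma(\tilde\gamma_n>\gamma+n^{-1/2}),\qquad \alpha_n'(\gamma)=P_\gamma(\tilde\gamma_n\le\gamma-n^{-1/2}).$$

Consider the test of $\gamma$ against $\gamma+2n^{-1/2}$ that rejects when $\tilde\gamma_n>\gamma+n^{-1/2}$. Its error probabilities are $\alpha_n(\gamma)$ and $\alpha_n'(\gamma+2n^{-1/2})$.

Given the design, the two laws of the responses are normal with identity covariance. Their means are at distance $2\kappa_n$, where $\kappa_n^2=n^{-1}\sum Z_i^2\to1/3$ in probability. By the Neyman–Pearson lemma,

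$$\alpha_n(\gamma)+\alpha_n'(\gamma+2n^{-1/2})\ge2E\,\Phi(-\kappa_n).$$

Integrating over $\gamma\in[1,2-2n^{-1/2}]$ gives

$$\liminf_{n\to\infty}\int_1^2\{\alpha_n(\gamma)+\alpha_n'(\gamma)\}\,d\gamma\ge2\Phi(-1/\sqrt3).$$

If the stated limit held for every $\gamma\in[1,2]$, then by dominated convergence this integral would tend to

$$\int_1^22\Phi\big(-\sqrt{(1+\gamma^2)/3}\,\big)\,d\gamma<2\Phi(-1/\sqrt3).$$

This is a contradiction. Finally, the IDC estimator started from least squares on one block is a function of the data alone. It therefore cannot satisfy (2) for every $\gamma_0\in[1,2]$. ∎
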